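\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\Real}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The cross-entropy method and tensor PCA]{The cross-entropy method solves tensor PCA at the spectral threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cross-entropy method is known to converge, but little is known about the quality of its limit. We prove that the basic method and both of its online variants solve the planted spin glass problem (tensor PCA) of order $k$ in polynomial time, down to the signal strength $n^{-k/4}$ required by the best known polynomial-time algorithms. For $k\ge4$ they converge to the exact global optimum. For $k=3$ they find all but an arbitrarily small fraction of its bits.
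\end{abstract}

\maketitle

\section{Introduction}

The cross-entropy method (CEM) \cite{Rub} is usually counted among the general-purpose search heuristics. Szita and L\H{o}rincz \cite{SL} gave two online variants of it, which resemble stochastic gradient ascent and simulated annealing, and proved that they converge. They left the comparison with these methods open, and they pointed out that convergence theorems of this kind say nothing specific about the algorithm.

In this paper we prove a theorem that does depend on the selection rule. We study tensor PCA, a standard example of a problem on which spectral algorithms outperform local search by a polynomial factor in the signal strength. We show that all three variants of the CEM are on the side of the spectral algorithms. They start from the uniform distribution, see only function values, and use constant parameters.

The reason is the elite threshold. Gradient ascent on the mean of an objective $f$ weights each sample by $f$. The CEM weights it by $\one\{f\ge\gamma\}$, and the Hermite expansion of this weight contains $f^2$ and $f^3$. The quadratic part of $f^2$ is the matrix used by the tensor unfolding algorithm. Near the uniform distribution the CEM performs a power iteration with this matrix, without ever forming it.

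\section{The algorithms}

\subsection{The planted optimization task}

Fix $k\ge3$ and let $M=\binom nk$. For $x\in\{-1,1\}^n$ write $x^S=\prod_{i\in S}x_i$.

\emph{The planted optimization task.} Let $z\in\{-1,1\}^n$ be unknown, let $\eta>0$, and let the $g_S$, $|S|=k$, be independent standard normal variables. Maximize
\[
 f(x)=M^{-1/2}\sum_{|S|=k}(\eta z^S+g_S)\,x^S .
\]
The noise is drawn once, so $f$ is a fixed function during a run. For even $k$ we have $f(-x)=f(x)$, and we identify $z$ with $-z$.

We describe a product of Bernoulli distributions $P_m$ by its mean $m\in[-1,1]^n$. In the notation of \cite{SL}, $m=2\mathbf p-\one$. All variants start from $m_0=0$. Their parameters are a population or window size $N$, a selection ratio $\rho$ and a smoothing factor $\alpha$. Put $N_e=\lceil\rho N\rceil$.

\subsection{The basic CE method}

In step $t$ the batch algorithm draws $N$ samples from $P_{m_t}$. The best $N_e$ of them, with ties broken at random, are the elite. With $\bar x$ the average of the elite, it sets
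\[
 m_{t+1}=(1-\alpha)m_t+\alpha\bar x .
\]
For $\alpha=1$ this is the univariate marginal distribution algorithm.

\subsection{Online CEM}

The online variants of \cite{SL} draw a single sample $x_t$ from $P_{m_t}$ and set
\[
 m_{t+1}=m_t+\theta\,\one\{f(x_t)\ge\gamma_t\}\,(x_t-m_t).
\]
In the \emph{sliding window} variant, $\theta=\alpha/N_e$ and $\gamma_t$ is the $N_e$-th largest of the preceding $N-1$ function values. Including $f(x_t)$ in the window, as in \cite{SL}, gives the same decision. No update is made while the window is being filled.

In the \emph{memoryless} variant, $\theta=\alpha/(\rho N)$, $\gamma_0=0$, and
\[
 \gamma_{t+1}=\gamma_t+\Delta\bigl(\one\{f(x_t)\ge\gamma_t\}-\rho\bigr)
\]
with a constant $\Delta$. Its state consists of $n+1$ numbers.

\section{Convergence analysis}

\subsection{Earlier results}

We begin with what is known. Costa, Jones and Kroese \cite{CJK} proved that the basic method converges to a vertex of the cube, and that it samples an optimum at some time with probability close to 1 if $\alpha$ is small. The same holds for the online variants \cite{SL}. These results do not identify the limit, and their bounds need $\alpha$ to be exponentially small in $n$. Asymptotic global convergence is known for modified algorithms \cite{Mar,JB}. Polynomial bounds are known for benchmarks such as OneMax and LeadingOnes (see \cite{KW}) and for special travelling salesman instances \cite{WML}.

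Our task is tensor PCA \cite{RM} with a binary signal and without the entries that have repeated indices. Spectral and sum-of-squares algorithms solve it for $\eta$ above the scale $n^{-k/4}$ \cite{RM,HSS,WEM}, and no polynomial-time algorithm is expected to improve this exponent \cite{KWB}. Gradient descent, Langevin dynamics and the tensor power method are believed to need $\eta$ of order $n^{-1/2}$ \cite{WEM}. Ben Arous, Gheissari and Jagannath \cite{BGJ} proved lower bounds in this direction on the sphere, for certain initializations.

Several modifications of local search close this gap. Homotopy \cite{ADGM} and averaged gradient descent \cite{BCR} smooth the objective, and obtain their first direction from the entries with repeated indices. Lovig et al.\ \cite{LSTZ} combine such a start with random acceptance thresholds. This mechanism is absent here, since $E_mf$ has zero gradient and zero Hessian at $m=0$. The closest result is that of Das and Schramm \cite{DS}, who obtain strong recovery from a uniform start by adding annealing and ergodic averaging to Glauber dynamics. We analyze an existing black-box optimizer with nothing added, and for $k\ge4$ its own samples become exactly optimal.

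Two of the ideas below are known from other settings. The mean step of the CEM is a natural gradient \cite{OAAH}, and a nonlinear transformation of the observations can expose a signal at a lower degree \cite{DPLB}.

\subsection{The main theorem}

Let $\varphi$ be the standard normal density and $\bar\Phi$ its upper tail.

\begin{thm}\label{main}
Fix $k\ge3$, $\epsilon\in(0,1/2)$, and $\rho>0$ such that
\[
 \rho<1/2\ \text{ if $k$ is even},\qquad \rho<\bar\Phi(1)=0.158\ldots\ \text{ if $k$ is odd}.
\]
Suppose that $\eta n^{k/4}\to\infty$ and $\eta\sqrt n\to0$. Let $N$ be a fixed integer power of $n$ with $N\ge n^{100k}$. Run the basic CE method with any $\alpha\in[N^{-10},1]$, or either online variant with $\alpha=N^{-10}$ and $\Delta=1/N$. With probability $1-o(1)$ over the noise and the run, $z$ is the unique global maximizer of $f$ and the following hold.
\begin{enumerate}
\item[(a)] Within $n^{k+1}N/\alpha$ evaluations, $\sum_i(1-m_{t,i}^2)$ falls below $\epsilon n$. When this first happens, $\sum_i|m_{t,i}-z_i|\le2\epsilon n$.
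\item[(b)] If $k\ge4$, then $m_t\to z$, and every sample after the first $n^{k+1}N/\alpha$ is equal to $z$.
\end{enumerate}
\end{thm}

The theorem covers the whole gap between the spectral and the local scale, with no logarithmic loss. The customary ratio $\rho=0.1$ is allowed for every $k$. The two bounds on $\rho$ are the points where the coefficients of $f^2$ and $f^3$ change sign. We do not prove that the method fails beyond them, and we do not prove (b) for $k=3$. The polynomial is very large and we have not tried to reduce it, so the theorem concerns the reach of the method rather than its practical speed.

The main difficulty is that the trajectory depends on the noise. We therefore estimate the mean step simultaneously for all distributions and thresholds that can occur, and only afterwards follow the run.

\subsection{Notation and tools}

By symmetry assume $z=\one$. Then
\[
 f=\eta h+g,\qquad h=M^{-1/2}\sum_{|S|=k}x^S,\qquad g=M^{-1/2}\sum_{|S|=k}g_Sx^S .
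\]
We write $\EE$ for expectation over the noise, $E_m$ and $\|\cdot\|_m$ for expectation and $L^2$ norm under $P_m$, and $|\cdot|$ for the Euclidean norm. A function $F$ on the cube is identified with its multilinear extension $F(m)=E_mF$, and $F^{=j}$ is its part of degree $j$. Products and compositions are formed on the cube before extending.

Constants $c,C>0$ do not depend on $n$, and all estimates are uniform in $m$ and $\gamma$. ``W.h.p.'' means with probability $1-o(1)$. ``Negligible'' means smaller than every fixed power of $1/n$. The variable $Z$ is standard normal. Define $\gamma_*$ by $\bar\Phi(\gamma_*)=\rho$, and put
\begin{gather*}
 \be=\one/\sqrt n,\qquad u=\ip{\be}{m},\qquad V=n-|m|^2,\qquad \zeta=n^{-30k},\\
 \ell=\min\{\eta n^{k/4},\,(\eta\sqrt n)^{-1},\,\log n\}^{1/10}\to\infty .
\end{gather*}
The elite indicator, its probability and the mean step are
\[
 I_\gamma=\one\{f\ge\gamma\},\qquad U(m,\gamma)=E_mI_\gamma,\qquad G(m,\gamma)=E_m[I_\gamma\cdot(x-m)].
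\]
Thus $G_i=(1-m_i^2)\,\partial_iU$. We call $(m,\gamma)$ \emph{admissible} if
\[
 U(m,\gamma-\zeta)\ge\rho-\zeta\quad\text{and}\quad U(m,\gamma+\zeta)\le\rho+\zeta .
\]

We use standard facts from \cite{OD,Ver}. These include the Bessel and Poincar\'e inequalities
\[
 |E_m[F\cdot(x-m)]|^2\le\Var_mF\le\sum_i(1-m_i^2)E_m(\partial_iF)^2,
\]
and hypercontractivity: under $P_0$, a polynomial of degree $d$ has $L^q$ norm at most $q^{d/2}$ times its $L^2$ norm, for $q\ge2$.

For $w\in\mathbb C^n$ we have $F(w)=E_0[F\prod_i(1+w_ix_i)]$, so $|F(w)|\le\|F\|_0\exp(|w|^2/2)$. If $|F|\le\delta$ on the complex ball of radius $4R$, then Cauchy's estimates give, for fixed $j\ge1$,
\begin{equation}\label{cauchy}
 \sum_{l\ge j}|\nabla F^{=l}(m)|\le C\delta|m|^{j-1}\qquad(|m|\le R).
\end{equation}
Finally, let $s_j$ be the elementary symmetric polynomial of fixed degree $j\ge2$. For $y\in\Real^n$ with coordinate sum $\Sigma$, Newton's identities give
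\begin{equation}\label{newton}
 \partial_is_j(y)=\frac{\Sigma^{j-1}}{(j-1)!}+O\bigl(|y|(|\Sigma|+|y|)^{j-2}\bigr).
\end{equation}

\subsection{The random objective}

Put
\[
 A=E_0[g^2(xx^\top-\Id)],\qquad b=E_0[g^3x].
\]
Note that $b=0$ for even $k$.

\begin{lem}\label{inst}
W.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] $f(\one)\ge f(x)+1/n$ for all $x\ne\one$, except $x=-\one$ when $k$ is even.
\item[(b)] $P_0(|f-\gamma|\le\zeta)\le n^{-10k}$ for all $\gamma$.
\item[(c)] The symmetric $k$-linear form of $g$ has norm at most $Cn^{(1-k)/2}$. In particular $|f|\le n^k$ on the cube.
\item[(d)] For all $m$, $i$ and $q\ge2$, the $L^q(P_m)$ norm of $\partial_ig-\partial_ig(m)$ is at most $Cq^{k/2}n^{-1/2}$.
\item[(e)] $\|A\|\le Cn^{-k/2}$ and $|b|\le\ell n^{(1-3k)/4}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $x$ have Hamming distance $d$ from $\one$ (from $\{\pm\one\}$ for even $k$). At least $cdn^{k-1}$ sets have $x^S=-1$. So the normal variable $f(\one)-f(x)$ has mean at least $2/n$, and it is below half its mean with probability at most $\exp(-c\eta^2dn^{k-1})\le\exp(-d\sqrt n)$. There are at most $2n^d$ such points.

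(b) The square of the supremum over $\gamma$ is at most the probability that $|f(x)-f(y)|\le2\zeta$ for independent uniform $x,y$. For $y\ne\pm x$, this difference is normal with variance at least $4/M$. So that probability has expectation $O(2^{-n}+\zeta\sqrt M)$, and Markov's inequality applies.

(c) At fixed unit vectors the form is centered normal with variance $O(1/M)$. Take a union bound over a net of size $\exp(O(n))$.

(d) Fix $m$, $i$ and $1\le j<k$. The vector $(\partial_T\partial_ig(m))_{|T|=j}$ is a linear image of $\bg=(g_S)$. Its expected squared length is at most $Cn^jn^{k-1-j}/M\le C/n$. By Cauchy--Schwarz, the linear map has squared norm at most $Cn^{k-1-j}/M\le C/n^2$. By Gaussian concentration the length is at most $Cn^{-1/2}$, except with probability $\exp(-n)$. So w.h.p.\ this holds at every vertex $m$, and then at every $m$, because the length is convex in each coordinate. Now
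\[
 \partial_ig(x)-\partial_ig(m)=\sum_{T\ne\emptyset}\partial_T\partial_ig(m)\,(x-m)^T .
\]
By convexity, replacing each centered variable $x_l-m_l\in[-2,2]$ by an independent uniform $\pm2$ can only increase the $L^q$ norm. Apply hypercontractivity.

(e) For a unit vector $v$, with $T$ running over the $(k-1)$-sets,
\[
 \frac M2\,v^\top Av=\sum_T\Bigl(\sum_{i\notin T}v_ig_{T\cup i}\Bigr)^2-\sum_T\sum_{i\notin T}v_i^2g_{T\cup i}^2 .
\]
This quadratic form in $\bg$ has zero diagonal and squared Frobenius norm at most $n^{k-1}$. Its operator norm is at most $k$, since both sums lie in $[0,k|\bg|^2]$. By the Hanson--Wright inequality it is $O(n^{k/2})$, except with probability $2\exp(-3n)$. A net of size $9^n$ gives the bound on $A$.

The covariance of the noise is $\EE g(x)g(y)=M^{-1/2}h(xy)$, where $xy$ is the coordinatewise product. Since $b=E_0[(g^3-3g)x]$,
\[
 \EE|b|^2=6M^{-3/2}E_{x,y}[\ip xy\,h(xy)^3]\le Cn^{(1-3k)/2}.
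\]
Markov's inequality finishes the proof.
\end{proof}

Averaging $I_\gamma$ over the noise gives the smooth symmetric function
\[
 \bar I_\gamma=\bar\Phi(\gamma-\eta h).
\]
The next lemma says that no product distribution can tell the two apart, up to a shift of the threshold.

\begin{lem}\label{avg}
Fix $R$. W.h.p., for all $m\in[-1,1]^n$, all $\gamma$, and all $w\in\mathbb C^n$ with $|w|\le R$,
\[
 \Bigl|E_m\Bigl[(I_\gamma-\bar I_{\gamma-g(m)})\prod_i\bigl(1+w_i(x_i-m_i)\bigr)\Bigr]\Bigr|\le\delta(m),
\]
where $\delta(m)=n^{o(1)}\bigl((1+|m|)/\sqrt n\bigr)^{k-1}$.
\end{lem}

\begin{proof}
We use the geometric Brascamp--Lieb inequality \cite{Ball} in Gaussian form. If unit vectors $a_j$ and weights $t_j\ge0$ satisfy $\sum_jt_ja_ja_j^\top\preceq\Id$, then for nonnegative functions $\phi_j$,
\[
 \EE\prod_j\phi_j(\ip{a_j}{\bg})^{t_j}\le\prod_j\bigl(\EE\phi_j(Z)\bigr)^{t_j}.
\]
(The usual statement has equality in the hypothesis. One reduces to it by adding vectors with $\phi_j=1$.)

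Fix $m$. Write $g(x)=\ip{\chi(x)}{\bg}$ with the unit vector $\chi(x)=M^{-1/2}(x^S)_S$. For $F=\sum_{|S|=k}y_Sx^S$, Cauchy--Schwarz gives
\[
 \Var_mF\le\sum_{T\ne\emptyset}(\partial_TF(m))^2\le C(1+|m|)^{2k-2}|y|^2 .
\]
So the covariance matrix of $\chi$ under $P_m$ has norm at most
\[
 \kappa:=C(1+|m|)^{2k-2}n^{-k}.
\]
Let $a$ be the unit vector in the direction of $E_m\chi$, or $0$ if $E_m\chi=0$. Put $Y=\ip a\bg$, $K=\ip a\chi$ and $\chi^\perp=\chi-Ka$. Then
\[
 g(m)=YE_mK,\qquad \Var_mK\le\kappa,\qquad E_m[\chi^\perp(\chi^\perp)^\top]\preceq\kappa\,\Id .
\]
Also $|K|\le1$ and $(E_mK)^2\le C(|m|^2/n)^k$, so $\|K^2\|_m\le C\sqrt{n\kappa}$.

Fix a number $\gamma'$ and a real function $\psi$. Condition on $Y$ and put $\gamma=\gamma'+g(m)$. On the set $D=\{x:K(x)^2\le1/2\}$, the variable $I_\gamma(x)$ is a function of $\ip{\chi^\perp(x)}{\bg}$, with conditional mean
\[
 \tilde I(x)=\bar\Phi\bigl((\gamma-\eta h(x)-K(x)Y)/\sqrt{1-K(x)^2}\bigr).
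\]
Apply the Brascamp--Lieb inequality to the normalized vectors $\chi^\perp(x)$, $x\in D$, with weights $P_m(x)/(2\kappa)$ and functions $\exp\bigl(2\kappa t\psi(x)(I_\gamma(x)-\tilde I(x))\bigr)$. With Hoeffding's lemma this gives, for all real $t$,
\[
 \EE\bigl[\exp\bigl(tE_m[\psi\one_D(I_\gamma-\tilde I)]\bigr)\bigm|Y\bigr]\le\exp(\kappa t^2\|\psi\|_m^2/4).
\]
On $D$ we have $|\tilde I-\bar I_{\gamma'}|\le|Y||K-E_mK|+CK^2$. Off $D$ we have $|I_\gamma-\bar I_{\gamma'}|\le2K^2$. Using also the normal tail of $Y$, for each $C'$ there is a $C$ such that
\begin{equation}\label{point}
 |E_m[\psi(I_\gamma-\bar I_{\gamma'})]|\le C\|\psi\|_m\sqrt{\kappa n\log n},
\end{equation}
except with probability $\exp(-C'n\log n)$.

Take for $\psi$ the real and imaginary parts of the product in the lemma. From $|1+s|\le\exp(\operatorname{Re}s+|s|^2/2)$ and Hoeffding's lemma, their $L^q(P_m)$ norms are at most $\exp(Cq)$. Choose a grid of polynomially many values $\gamma'$, including $\pm\infty$, such that $\bar I_{\gamma'}$ changes pointwise by at most $n^{-k}$ between neighbours. W.h.p.\ \eqref{point} holds on this grid for all $(m,w)$ in an $n^{-3k}$-net of size $\exp(O(n\log n))$.

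By the case $w=0$, the elite sets of neighbouring grid values differ in $P_m$-measure $O(\sqrt{\kappa n\log n})$. H\"older's inequality with $q=\sqrt{\log n}$ therefore extends the bound to every $\gamma$, at the cost of a factor $n^{o(1)}$. For fixed $\gamma$, the expression in the lemma has bounded partial derivatives in each $m_i$ and $w_i$, since $|\nabla g|\le C$ by Lemma \ref{inst}(c). This extends the bound from the net to all $(m,w)$.
\end{proof}

\subsection{The mean step near the uniform distribution}

Let $H_r$ be the monic Hermite polynomials, and $c_r(\gamma)=\varphi(\gamma)H_{r-1}(\gamma)/r!$. In the Gaussian $L^2$ space,
\[
 \one\{y\ge\gamma\}=\bar\Phi(\gamma)+\sum_{r\ge1}c_r(\gamma)H_r(y).
\]
The same numbers are the Taylor coefficients of $s\mapsto\bar\Phi(\gamma-s)$. Write $c_r=c_r(\gamma_*)$. By the assumption on $\rho$ we have $c_1,c_2>0$, and $c_3>0$ if $k$ is odd.

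Let $\iota=1$ for odd $k$ and $\iota=0$ for even $k$. Define
\begin{align*}
 \beta(s)&=\iota\eta^3+\eta^2s+\min\{1,\eta s^{k-1}\},\\
 \cN(m)&=c_3b+c_2Am+\one\{k=3\}\,c_1\nabla g(m).
\end{align*}
The function $\beta$ will be the speed of the algorithm. The field $\cN$ depends on the noise only. Put $\sigma=\ell^{-2}n^{-1/2}$ for $k=3$ and $\sigma=n^{(2-k)/4}$ for odd $k\ge5$. In both cases
\begin{equation}\label{sig}
 \sigma\le\ell^{-2}n^{-1/2},\qquad \sigma=o(\sqrt n\,\eta),\qquad \beta(\sigma)+|b|=o(\sqrt n\,\eta^3).
\end{equation}

\begin{lem}\label{center}
There is a polynomial $\Psi$ with $\Psi\asymp\beta$ on every fixed bounded interval of $[0,\infty)$ and $|\Psi'(s)|\le C(\eta^2+\eta|s|)$ for $|s|\le1$, such that the following holds. For fixed $R\ge1$, w.h.p.\ every admissible pair with $|m|\le R$ satisfies
\[
 |\nabla U(m,\gamma)-\Psi(u)\be-\cN(m)|\le\cE(|m|).
\]
Here $\cE$ is a polynomial of bounded degree with nonnegative coefficients, $\cE(s)=o(\beta(s))$ uniformly on $(0,R]$, and $\cE(\sigma)=o(\eta^3)$ for odd $k$.
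\end{lem}

\begin{proof}
Let $\delta_0=\delta(0)=n^{(1-k)/2+o(1)}$ and $F=I_\gamma-\bar I_\gamma$. Lemma \ref{avg} at the base point $0$ gives $|F(w)|\le\delta_0$ for $|w|\le4R$. Hence $U(m,\gamma)=\bar\Phi(\gamma)+O(\eta)$, and admissibility forces $\gamma=\gamma_*+O(\eta)$. By \eqref{cauchy}, the degrees $j\ge4$ of $F$ contribute $O(\delta_0|m|^3)$ to the gradient, and degree 3 contributes $O(\delta_0|m|^2)$. We need finer bounds in degrees $j\le3$.

\emph{A second moment estimate.} Let $\phi:\Real\to\Real$ have polynomial growth and be orthogonal to $H_0,\dots,H_{r-1}$. We claim that
\begin{equation}\label{mehler}
 \EE\|\phi(f)^{=j}\|_0^2\le Cn^{j/2}\eta^{2r}.
\end{equation}
The normalized Hermite coefficients of $\phi(s+\cdot)$ are $d_l(s)=(l!)^{-1/2}\partial_s^l\EE\phi(s+Z)$. The function $\EE\phi(s+Z)$ vanishes to order $r$ at $0$, and its derivatives grow polynomially. So $|d_l(s)|\le C|s|^{r-l}(1+|s|)^C$ for $l<r$, while $\sum_ld_l(s)^2\le C(1+|s|)^C$. By Mehler's formula,
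\[
 \EE\,\phi(f(x))\phi(f(y))=\sum_ld_l(\eta h(x))\,d_l(\eta h(y))\,\bigl(M^{-1/2}h(xy)\bigr)^l .
\]
We have $M^{-1/2}\le\eta^2$, and every moment of $h$ under $P_0$ is bounded. So for independent uniform $x,y$ the right side has $L^2$ norm $O(\eta^{2r})$. Multiplying it by $s_j(xy)$, whose $L^2$ norm is at most $n^{j/2}$, and averaging gives \eqref{mehler}. The same bound holds for $\phi(f)-\EE\phi(f)$.

Apply this to the tail $r\ge50k$ of the Hermite series of $\one\{y\ge\gamma\}$, for $\gamma$ in a grid of spacing $\zeta$ in $[\gamma_*-1,\gamma_*+1]$. Use Markov's inequality and a union bound on the grid, and Lemma \ref{inst}(b) between grid points. W.h.p., for all these $\gamma$ and $1\le j\le3$,
\[
 F^{=j}=\sum_{1\le r<50k}c_r(\gamma)\bigl(H_r(f)-\EE H_r(f)\bigr)^{=j}+O(n^{-5k})
\]
in $L^2(P_0)$. By \eqref{mehler}, w.h.p.\ the $r$-th term has norm $O(\ell n^{j/4}\eta^r)$. For $r=1,2,3$ the centered polynomials are
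\[
 g,\qquad g^2-1+2\eta hg,\qquad H_3(g)+3\eta h(g^2-1)+3\eta^2h^2g .
\]
The first has degree exactly $k$, and the second is even. If $k$ is even, then $F$ is even and has no part of degree 1 or 3.

\emph{Degree 1.} The Fourier coefficients of $g$ are uncorrelated with variance at most $1/M$. Those of $g^2$ at nonempty sets are centered and uncorrelated, with variance $O(n^{-k-1})$. Since $E_0[hx_i]=0$, it follows that
\[
 \EE|E_0[h^2gx]|^2\le Cn^{1-k},\qquad \EE|E_0[h(g^2-1)x]|^2\le Cn^{-k}.
\]
So w.h.p.\ these vectors are $o(\eta)$ and $o(\eta^2)$ respectively. The terms $r\ge4$ contribute $O(\ell n^{1/4}\eta^4)$. Thus $\nabla F^{=1}=c_3(\gamma)b+o(\eta^3)$.

\emph{Degree 2.} For a unit vector $v$, the variable $E_0[hg(\ip vx^2-1)]$ is centered normal with variance $O(1/M)$. By a net argument, w.h.p.\ the Hessian of $(hg)^{=2}$ has norm $O(n^{(1-k)/2})$. So the Hessian of $F^{=2}$ is
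\[
 c_2(\gamma)A+O\bigl(\eta n^{(1-k)/2}+\ell\sqrt n\,\eta^3\bigr).
\]

\emph{Degree 3.} The gradient of $F^{=3}-\one\{k=3\}c_1(\gamma)g$ is $O(\ell n^{3/4}\eta^3|m|^2)$. It is also $O(\delta_0|m|^2)$, by the first paragraph and Lemma \ref{inst}(c).

\emph{The averaged indicator.} In $L^2(P_0)$,
\[
 \bar I_\gamma=\bar\Phi(\gamma)+\sum_{r=1}^3c_r(\gamma)\eta^rh^r+O(\eta^4).
\]
The remainder is even when $k$ is even, so its gradient is $O(\eta^4(\iota+|m|))$. Each $h^r$ is a combination of the functions $\binom nj^{-1/2}s_j$, $j\le3k$, with bounded nonnegative coefficients. By \eqref{newton},
\[
 \nabla(h^r)(m)=Q_r(u)\be+O(n^{-1/2}|m|),
\]
and for $r=1$ the error is $O(n^{-1/2}|m|^{k-1})$. Here the $Q_r$ are polynomials with bounded nonnegative coefficients. The polynomial $Q_1$ is a multiple of $u^{k-1}$ with coefficient at least $c$. The polynomial $Q_2$ is odd, and $Q_2'(0)\ge c$ because $E_0[h^2x_1x_2]=2\binom{n-2}{k-1}/M$. For even $k$, $Q_3$ is odd.

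For odd $k$, consider triples of $k$-sets with symmetric difference $\{1\}$ and pairwise intersections of sizes $\frac{k-1}2,\frac{k-1}2,\frac{k+1}2$. There are at least $cn^{(3k-1)/2}$ of them, so $E_0[h^3x_1]\ge cn^{-1/2}$ and $Q_3(0)\ge c$. Therefore $\Psi=\sum_{r=1}^3c_r\eta^rQ_r$ has the stated properties.

\emph{The total error.} Replacing $\gamma$ by $\gamma_*$ in the main terms costs $O(\eta\beta(|m|)+\eta|b|)$. So we may take
\begin{align*}
 \cE(s)=\iota\cdot o(\eta^3)+C\bigl[&n^{-1/2}\beta(s)+(\eta n^{(1-k)/2}+\ell\sqrt n\,\eta^3)s\\
 &+\min\{\ell n^{3/4}\eta^3,\delta_0\}s^2+\delta_0s^3\bigr],
\end{align*}
where $\beta$ is a polynomial on $[0,R]$. The second term in the bracket is $o(\eta^2s)$. The third is $o(\eta^2s)$ for $s\le n^{-1/4}$, and the fourth is $o(\eta^2s)$ for $s\le n^{-1/4-1/(4k)}$. Above these values they are $o(\eta s^{k-1})$, because $\delta_0=o(\eta n^{(3-k)/4})$. Finally, $\cE(\sigma)=o(\eta^3)$ follows from \eqref{sig} and $\delta_0\sigma^3=o(n^{-3k/4})$.
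\end{proof}

\subsection{The mean step in a cone around the optimum}

Put $u_0=\iota n^{-2/5}$, and define $u_1$ by $\eta u_1^{k-1}=\log^{2k}n$. Then $n^c\le u_1\le n^{3/8+o(1)}$, and $u_1\le n^{1/3+o(1)}$ for $k\ge4$.

\begin{lem}\label{cone}
There are $c_*,C_*>0$, depending only on $k$ and $\rho$, with the following property. For every fixed $J'$, w.h.p.\ every admissible pair with $u>u_0/2$ and $|m|\le J'u$ satisfies:
\begin{enumerate}
\item[(a)] If $V\ge n/2$, then $\ip\be G\ge c_*\beta(u)$ and $|G|\le C_*\beta(u)$.
\item[(b)] If $u\ge u_1/2$ and $V\ge\epsilon n$, then $\ip\be G\ge c_*\sqrt\epsilon$, and $G$ is within distance $o(1)$ of a nonnegative vector.
\item[(c)] If $k\ge4$ and $1/\log n\le u\le u_1$, then $\max_i|G_i|\le n^{-1/2+o(1)}\beta(u)$.
\item[(d)] If $k\ge4$ and $u\ge u_1/2$, then $P_m(\min_i\partial_if<n^{-1/2})$ is negligible. In particular, the negative parts of the $G_i$ are negligible.
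\end{enumerate}
\end{lem}

\begin{proof}
Let $u_*$ be a large constant, chosen below independently of $J'$.

\emph{The range $u\le u_*$.} By Lemma \ref{inst}(c,e) and $u>u_0/2$, we have $|\cN(m)|=o(\beta(u))$. The diagonal matrix with entries $1-m_i^2$ is a contraction and moves $\be$ by at most $|m|^2/\sqrt n$. So Lemma \ref{center} gives $G=\Psi(u)\be+o(\beta(u))$, which proves (a).

For $u\ge1$ put
\[
 X=\ip\be{x-m},\qquad \omega=\frac{\eta M^{-1/2}n^{k/2}u^{k-1}}{(k-1)!}.
\]
Then $\omega\asymp\eta u^{k-1}$ and $\beta(u)\asymp\min\{1,\omega\}$. The variable $X$ is subgaussian, with variance $V/n$. By \eqref{newton},
\begin{equation}\label{field}
 \eta\,\partial_ih(x)=\frac\omega{\sqrt n}\Bigl(1+O\bigl((1+|X|)^{k-1}/u\bigr)\Bigr).
\end{equation}
The Poincar\'e inequality now gives
\begin{equation}\label{lin}
 \|\eta(h-E_mh)-\omega X\|_m\le C\omega/u,
\end{equation}
with $C$ depending only on $k$.

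\emph{The range $u_*\le u\le u_1$.} Here $V/n\to1$ and $\omega/u\to0$. Write $\bar I=\bar I_{\gamma-g(m)}$ and $\bar G=E_m[\bar I\cdot(x-m)]$. Lemma \ref{avg} at $w=0$ gives $E_m\bar I=\rho+o(1)$. Cauchy's estimate for the gradient in $w$ gives
\begin{equation}\label{GG}
 |G-\bar G|\le C\delta(m)\le n^{(2-k)/4+o(1)}\beta(u).
\end{equation}
By \eqref{lin}, $\|\bar I-\phi(X)\|_m\le C\omega/u$, where $\phi(s)=\bar\Phi(\gamma'-\omega s)$ for some $\gamma'$.

Couple $X$ and $Z$ monotonically. By the central limit theorem, both their $L^2$ distance and their Kolmogorov distance tend to $0$. The function $\phi$ is monotone and $\omega$-Lipschitz, with values in $[0,1]$. So $\phi(X)-\phi(Z)$ has $L^2$ norm $o(\min\{1,\omega\})$. We have
\[
 \EE\phi(Z)=\bar\Phi\Bigl(\frac{\gamma'}{\sqrt{1+\omega^2}}\Bigr),\qquad
 \EE Z\phi(Z)=\frac\omega{\sqrt{1+\omega^2}}\,\varphi\Bigl(\frac{\gamma'}{\sqrt{1+\omega^2}}\Bigr).
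\]
The first of these is $\rho+o(1)$, and therefore
\[
 \ip\be{\bar G}=\frac\omega{\sqrt{1+\omega^2}}\bigl(\varphi(\gamma_*)+o(1)\bigr)+O(\omega/u).
\]
This is at least $c\min\{1,\omega\}$: for $\omega\le1$ because $u_*$ is large, and for $\omega>1$ because $\omega/u\to0$. Bessel's inequality gives $|\bar G|\le C\min\{1,\omega\}$. This proves (a).

The bound \eqref{GG} holds throughout $1/\log n\le u\le u_1$. By \eqref{newton},
\[
 |\bar G_i|\le\eta E_m|\partial_ih|\le C\eta(1+u)^{k-1}n^{-1/2}.
\]
Together these prove (c).

\emph{The range $u\ge u_1/2$.} Now $\omega\ge c\log^{2k}n$. By Lemma \ref{inst}(c,d) and the Poincar\'e inequality, $\Var_mg\le C$. With \eqref{lin}, this shows that $(f-E_mf)/\omega$ is within $o(1)$ of $X$ in $L^2(P_m)$.

If $V\ge\epsilon n$, then $X$ is asymptotically normal with variance at least $\epsilon$. Hence $I_\gamma$ is within $o(1)$ in $L^2(P_m)$ of an indicator $I'=\one\{X\ge\gamma'\}$, and admissibility gives $E_mI'=\rho+o(1)$. By Bessel's inequality, $G$ is within $o(1)$ of $E_m[I'\cdot(x-m)]$. This vector is nonnegative, and its component along $\be$ is $\sqrt{V/n}\,\varphi(\gamma_*)+o(1)$. Since $|G|\le1$, (a) and (b) follow.

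For $k\ge4$, Lemma \ref{inst}(c) gives
\[
 |\partial_ig(m)|\le Cn^{(1-k)/2}(J'u)^{k-1}=o(\omega/\sqrt n).
\]
By Lemma \ref{inst}(d) with $q=\log^2n$, also $|\partial_ig(x)-\partial_ig(m)|=o(\omega/\sqrt n)$ outside a set of negligible probability. The event $|X|>\log n$ is negligible too. Outside these sets, \eqref{field} gives $\partial_if(x)=(1+o(1))\omega/\sqrt n$ for all $i$. This proves (d).
\end{proof}

\subsection{The elite threshold}

We now put the three algorithms in a common form. For the online variants, let $\mathcal F_t$ be the past before $x_t$ is drawn, and put $I_t=I_{\gamma_t}$ and $\nu_0^2=\theta$.

For the basic method put $\theta=\alpha/\rho$ and $\nu_0^2=\theta/N$. Break ties by independent uniform labels. Let $\mathcal F_t$ contain the past, together with the value and label of the sample of rank $N_e+1$ in step $t$. Given $\mathcal F_t$, the elite samples are independent with density $I_t/E_{m_t}I_t$ relative to $P_{m_t}$. Here $I_t$ is a convex combination of $\one\{f\ge\gamma_t\}$ and $\one\{f>\gamma_t\}$, and $\gamma_t$ is the revealed value.

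In every case
\[
 m_{t+1}=m_t+\theta d_t+\xi_t,
\]
where the $\xi_t$ are martingale differences with conditional mean square length at most $n\theta\nu_0^2$. The drift $d_t$ is $E_{m_t}[I_t\cdot(x-m_t)]$, multiplied by $\rho/E_{m_t}I_t$ in the batch case. We say that a step takes \emph{time} $\theta$. Up to time $T=n^{k+1}$, at most $n^{k+1}N/\alpha$ evaluations are made.

For the online variants we restart the step count after $N^2$ steps. Then $|m_0|\le2\sqrt n\,\theta N^2\le\nu_0/n$. Put $\nu=n^k\nu_0$.

\begin{lem}\label{track}
If $|f|\le n^k$, then w.h.p.\ the following hold up to time $T$.
\begin{enumerate}
\item[(a)] $I_t$ is a convex combination of indicators $I_\gamma$ with $(m_t,\gamma)$ admissible, and $d_t=(1+O(\zeta))E_{m_t}[I_t\cdot(x-m_t)]$.
\item[(b)] In every time interval of length $n$, the average of $E_{m_t}I_t$ and the fraction of elite samples are at least $\rho/2$.
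\item[(c)] $|\sum_{s<t}\xi_s|\le\nu$.
\end{enumerate}
\end{lem}

\begin{proof}
By Doob's inequality, (c) fails with probability at most $nT\nu_0^2/\nu^2=o(1)$. In the batch case, $E_{m_t}I_t$ is distributed as the $(N_e+1)$-th smallest of $N$ uniform variables. It is within $\zeta$ of $\rho$ except with negligible probability, which gives (a) and (b).

For the online variants, consider the $N^2$ steps before step $t$, and let $P$ be the sampling distribution at their start. During these steps the distribution moves by at most $n\theta N^2\le\zeta/4$ in total variation. Let $q^\pm$ be the largest $\gamma$ with $P(f\ge\gamma)\ge\rho\mp\zeta/2$. Every threshold in $(q^--\zeta,q^++\zeta)$ is admissible for $m_t$.

Put $l_0=n\zeta^{-2}$. By Azuma's inequality, the following holds except with negligible probability. In each block of $l\ge l_0$ consecutive steps of this period, at least $(\rho+\zeta/8)l$ samples have $f\ge q^-$, and at most $(\rho-\zeta/8)l$ have $f>q^+$. For the sliding window this gives $q^-\le\gamma_t\le q^+$. So (a) holds and $E_{m_t}I_t\ge\rho-\zeta$.

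The memoryless threshold always satisfies $|\gamma_t|\le n^k+1$. If it stays above $q^+$ for $l\ge l_0$ steps, it falls by at least $l\Delta\zeta/8$ during them. So it cannot stay there for the whole period. Counting from its last crossing of $q^+$, we get $\gamma_t\le q^++(l_0+1)\Delta<q^++\zeta$. In the same way $\gamma_t>q^--\zeta$, and (a) follows. Summing the threshold updates shows that any $l$ consecutive steps contain $\rho l+O(n^kN)$ elite samples.

In both online cases we have bounded one of the two quantities in (b) below by $\rho-o(1)$. Azuma's inequality gives the other.
\end{proof}

\subsection{The run of the algorithms}

\begin{proof}[Proof of Theorem \ref{main}]
We work on the events of the lemmas, with $J=\max\{3,2C_*/c_*\}$ and $J'=3J$. The claim about the maximizer is Lemma \ref{inst}(a). By Lemma \ref{track}(a), our estimates for $G$ pass to $d_t$.

We shall use the following \emph{cone argument} twice. Let $\tilde m_{t+1}=\tilde m_t+\theta\tilde d_t+\xi_t$ and $\tilde u_t=\ip\be{\tilde m_t}$. Suppose the process starts with $\tilde u=u^-\gg\nu$ and $|\tilde m|\le L\tilde u$, for a constant $L$. Suppose also that, until we stop it,
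\[
 \ip\be{\tilde d_t}\ge c\beta(\tilde u_t)\quad\text{and}\quad|\tilde d_t|\le L\ip\be{\tilde d_t}
\]
whenever $\tilde u_t\ge0.9u^-$ and $|\tilde m_t|\le2L\tilde u_t$. Subtract the accumulated noise, whose length is at most $2\nu$. By induction, what remains stays in the convex cone $\{y:|y|\le L\ip\be y\}$, and its component along $\be$ increases. Hence $|\tilde m_t|\le(L+o(1))\tilde u_t$ throughout, and $\tilde u$ doubles within time $O(\tilde u/\beta(\tilde u))$.

\emph{Step 1: leaving the center, $k$ even.} Let $\hat\gamma$ be an exact upper $\rho$-quantile of $f$ under $P_0$. It is admissible for all sufficiently small $m$. Let
\[
 B=E_0[I_{\hat\gamma}(xx^\top-\Id)]
\]
be the Hessian of $U(\cdot,\hat\gamma)$ at $0$. By Lemmas \ref{inst}(e) and \ref{center}, $B=\Psi'(0)\be\be^\top+o(\eta^2)$. So $B$ has an eigenvalue $\lambda\asymp\eta^2$ with unit eigenvector $v=\be+o(1)$, and its other eigenvalues are $o(\lambda)$.

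If $|m|\le\zeta$ and $(m,\gamma)$ is admissible, then $U(0,\gamma)=\rho+O(n^{-10k})$ by Lemma \ref{inst}(b). Elite sets are nested, so $\|I_\gamma-I_{\hat\gamma}\|_0=O(n^{-5k})$. Since $I_\gamma$ is even, it follows that
\[
 d_t=Bm_t+r_t,\qquad |r_t|\le Cn^{-5k}|m_t|,
\]
as long as $|m_t|\le\zeta$.

Let $t_1$ be the first step with $(1+\theta\lambda)^{t_1}\ge n^{3k}$. It occurs at time $O(\eta^{-2}\log n)$. By induction and Gronwall's inequality, $|m_t|\le C\nu(1+\theta\lambda)^t\le\zeta$ for $t\le t_1$. Solving the linear recursion and bounding the contributions of $m_0$ and the $r_t$, we get
\[
 m_{t_1}=\sum_{t<t_1}(\Id+\theta B)^{t_1-1-t}\xi_t+o(n^{3k}\nu_0).
\]
By Gronwall's inequality on $v^\perp$, the part of the sum orthogonal to $v$ has length at most $n^{o(1)}\nu$. Its component along $v$ is $(1+\theta\lambda)^{t_1}S$, where
\[
 S=\sum_{t<t_1}(1+\theta\lambda)^{-t-1}\ip v{\xi_t}.
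\]
We have $E_0[I_{\hat\gamma}\ip vx^2]=U(0,\hat\gamma)+\lambda=\rho+o(1)$. So in all three variants, $\ip v{\xi_t}$ has conditional variance $(\rho+o(1))\theta\nu_0^2$ and conditional fourth moment $O(\theta^2\nu_0^4)$.

Divide $S$ by $\nu_0\sqrt{\rho/(2\lambda)}$. Since $\theta\lambda\to0$, the sum of the conditional variances tends to 1 and the sum of the conditional fourth moments tends to 0, in probability. By the martingale central limit theorem \cite[Corollary 3.1]{HH}, the quotient is asymptotically standard normal. As $\lambda\to0$, w.h.p.\ $|S|\ge2\nu_0$. After replacing $x$ by $-x$ if necessary, we have $u\ge n^{2k}\nu$ and $|m|\le2u$ at step $t_1$.

\emph{Step 2: leaving the center, $k$ odd.} Here the noise term $c_3b$ can be much longer than the useful term $\Psi(0)\be$. We remove its effect by comparing with the trajectory
\[
 y_0=0,\qquad y_{t+1}=y_t+\theta\cN(y_t).
\]
Follow it up to time $\tau$, where $\tau=\ell\eta^{-2}$ for $k=3$ and $\tau=\ell\eta^{-2}\log n$ for $k\ge5$. For $|y|\le\sigma$, Lemma \ref{inst}(c,e) gives $|\cN(y)|\le C(|b|+n^{-k/2}|y|)$. So the length of the path is at most
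\[
 C|b|\tau\exp(Cn^{-k/2}\tau)\le\sigma .
\]
Indeed, the left side is $O(\ell^{-18}n^{-1/2})$ for $k=3$ and at most $n^{(1-k)/4+o(1)}$ otherwise.

Replacing $g(x)$ by $g(sx)$, for a sign vector $s$, preserves the law of the noise and the event of Lemma \ref{inst}(c,e). It replaces $y_t$ by $sy_t$. Averaging over $s$, the expectation of $\sum_t|\ip\be{y_{t+1}-y_t}|$ on this event is at most $\sigma/\sqrt n=o(\eta)$. So w.h.p.\ $\max_t|\ip\be{y_t}|=o(\eta)$.

Put $\tilde m_t=m_t-y_t+(\eta/\ell)\be$. Its drift is $\tilde d_t=d_t-\cN(y_t)$. Suppose that $\eta/(2\ell)\le\tilde u\le u_0$ and $|\tilde m|\le4\tilde u$. Then $|m-y|\le6\tilde u$, $|m|\le\sigma+6\tilde u$, and $u=\tilde u+o(\eta)$. Each of the following is $o(\beta(\tilde u))$:
\begin{itemize}
\item the error $\cE(|m|)\le C\cE(\sigma)+C\cE(\tilde u)$ of Lemma \ref{center};
\item $|\Psi(u)-\Psi(\tilde u)|\le o(\eta)(\eta^2+\eta\tilde u)$;
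\item $|\cN(m)-\cN(y)|\le Cn^{-k/2}\tilde u+C\one\{k=3\}n^{-1}(\sigma+\tilde u)\tilde u$;
\item $|G-\nabla U|\le|m|^2|\nabla U|\le Cn^{-4/5}(\sqrt n\,\eta^3+\beta(\tilde u))$, by \eqref{sig};
\item the error $O(\zeta)$ from Lemma \ref{track}(a).
\end{itemize}
Hence $\tilde d_t=\Psi(\tilde u_t)\be+o(\beta(\tilde u_t))$, and the cone argument applies with $L=2$.

The sum of $s/\beta(s)$ over dyadic $s\le1$ is $O(\eta^{-2})$ for $k=3$ and $O(\eta^{-2}\log n)$ for $k\ge5$. So $\tilde u$ reaches $u_0$ before time $\tau$. At that moment $|m-\tilde m|=o(u_0)$, so $u\ge(1-o(1))u_0$ and $|m|\le3u$.

\emph{Step 3: approaching the optimum.} From the point reached in Step 1 or 2, apply the cone argument to $m_t$, with $L=J$ and Lemma \ref{cone}(a). Since $\beta(u)\ge\eta^2u$, within time $O(\eta^{-2}\log n)$ we have $V<n/2$, and then $u\ge\sqrt n/(2J)$. After this, $|m|\le J'u$ holds automatically while $u\ge\sqrt n/(3J)$. By Lemma \ref{cone}(b), the drift of $u$ remains positive until $V<\epsilon n$, so this condition persists.

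When $u$ first reaches $u_1$, we have $|m|=o(\sqrt n)$. By Lemma \ref{cone}(b), a further time $O(\sqrt n)$ passes until $V<\epsilon n$. During this time the drift is within $o(1)$ of a nonnegative vector. So the negative part $m^-$ of the final vector has length $o(\sqrt n)$, and
\[
 \sum_i(1-m_i)\le V+2\sum_im_i^-\le\epsilon n+o(n).
\]
This proves (a).

\emph{Step 4: no bit is lost.} From now on let $k\ge4$. In Step 3, the steps with $u_t<1/\log n$ contribute a total drift of length $o(1)$. The steps with $u_t\le u_1$ satisfy $\theta\sum_t\beta(u_t)=O(u_1)$. By Lemma \ref{cone}(c), those with $1/\log n\le u_t\le u_1$ contribute at most $n^{-1/2+o(1)}u_1=o(1)$ to each coordinate.

Beyond $u_1$, Lemma \ref{cone}(d) shows that no coordinate loses more than $3\nu$ over any period up to time $T$. By induction this also keeps $m$ in the cone after Step 3. Thus, up to time $T$,
\[
 q_i:=P_{m_t}(x_i=-1)\le1/2+o(1)\qquad\text{for all }i.
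\]

\emph{Step 5: the optimum fills the elite.} Fix $\rho'\in(\rho,1/2)$. Suppose that Step 3 is over, that $P_m(\one)=\prod_i(1-q_i)\le\rho'$, and that $\gamma$ is admissible. Every factor is at least $1/2-o(1)$, so there are two coordinates $i,j$ with $q_i,q_j\ge c/n$.

Let $x'$ be $x$ with these two coordinates set to $-1$. Resetting them changes probabilities by a factor $O(n^2)$. So Lemma \ref{cone}(d) shows that, outside a negligible event, $x\ne x'$ implies $f(x)\ge f(x')+\zeta$. The event $x\ne x'$ is independent of $x'$. Therefore
\[
 \rho+\zeta\ge U(m,\gamma+\zeta)\ge(3/4-o(1))\,P_m(f(x')\ge\gamma)-o(1).
\]
It follows that $P_m(f(x')<\gamma)\ge1/4$, and so $1-U\ge q_iq_j/4\ge cn^{-2}$.

By Lemma \ref{cone}(d), every $\partial_lI_\gamma$ lies in $\{0,1/2\}$ outside a negligible event. The Poincar\'e inequality gives
\[
 \sum_lG_l\ge2U(1-U)\ge cn^{-2}U
\]
up to a negligible error. By Lemma \ref{track}(b,c), $\sum_lm_l$ gains at least $c/n$ in each time interval of length $n$ during which $P_m(\one)\le\rho'$. So within time $O(n^3)$ we have $P_m(\one)>\rho'$. By Step 4, $P_m(\one)>\rho+\zeta$ from then until time $T$.

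Every admissible threshold now exceeds $f(\one)-\zeta$. By Lemma \ref{inst}(a), only $\one$ and possibly $-\one$ can be elite. By Step 4, the point $-\one$ has exponentially small probability, so w.h.p.\ it is not drawn. Each update then multiplies $Q=\sum_iq_i$ by $1-\theta$ in the online case, and by $1-\alpha$ in the batch case. By Lemma \ref{track}(b), $Q\le\exp(-cn)$ after a further time $n$. The total time so far is $o(T)$.

\emph{Step 6: convergence.} Start from the first moment with $Q\le\exp(-cn)$, and consider the continuation in which every sample equals $\one$. Along it, the batch and sliding window variants update in every step. The memoryless variant makes $\rho l+O(n^kN)$ updates in any $l$ steps. So $Q_t\to0$, and $\sum_tQ_t$ is at most a polynomial in $n$ times $\exp(-cn)$. The probability that the run ever departs from this continuation is at most $N\sum_tQ_t=o(1)$. This proves (b).
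\end{proof}

\begin{thebibliography}{99}

\bibitem{ADGM} A. Anandkumar, Y. Deng, R. Ge and H. Mobahi, Homotopy analysis for tensor PCA, arXiv:1610.09322.

\bibitem{Ball} K. Ball, Volumes of sections of cubes and related problems, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1376, Springer, 1989.

\bibitem{BGJ} G. Ben Arous, R. Gheissari and A. Jagannath, Algorithmic thresholds for tensor PCA, arXiv:1808.00921.

\bibitem{BCR} G. Biroli, C. Cammarota and F. Ricci-Tersenghi, How to iron out rough landscapes and get optimal performances: averaged gradient descent and its application to tensor PCA, arXiv:1905.12294.

\bibitem{CJK} A. Costa, O. D. Jones and D. Kroese, Convergence properties of the cross-entropy method for discrete optimization, \emph{Oper. Res. Lett.} 35 (2007).

\bibitem{DPLB} A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna, Computational-statistical gaps in Gaussian single-index models, \emph{COLT}, 2024.

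\bibitem{DS} A. Das and T. Schramm, Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Part I: Glauber dynamics, arXiv:2610.16705.

\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press, 1980.

\bibitem{HSS} S. B. Hopkins, J. Shi and D. Steurer, Tensor principal component analysis via sum-of-squares proofs, \emph{COLT}, 2015.

\bibitem{JB} A. G. Joseph and S. Bhatnagar, A cross entropy based optimization algorithm with global convergence guarantees, arXiv:1801.10291.

\bibitem{KW} M. S. Krejca and C. Witt, Theory of estimation-of-distribution algorithms, arXiv:1806.05392.

\bibitem{KWB} D. Kunisky, A. S. Wein and A. S. Bandeira, Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio, arXiv:1907.11636.

\bibitem{LSTZ} M. Lovig, C. Sheehan, K. Tsirkas and I. Zadik, Almost-optimal local-search methods for sparse tensor PCA, arXiv:2506.09959.

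\bibitem{Mar} L. Margolin, On the convergence of the cross-entropy method, \emph{Ann. Oper. Res.} 134 (2005).

\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.

\bibitem{OAAH} Y. Ollivier, L. Arnold, A. Auger and N. Hansen, Information-geometric optimization algorithms: a unifying picture via invariance principles, \emph{J. Mach. Learn. Res.} 18 (2017).

\bibitem{RM} E. Richard and A. Montanari, A statistical model for tensor PCA, \emph{NIPS}, 2014.

\bibitem{Rub} R. Y. Rubinstein, The cross-entropy method for combinatorial and continuous optimization, \emph{Methodol. Comput. Appl. Probab.} 1 (1999).

\bibitem{SL} I. Szita and A. L\H{o}rincz, Online variants of the cross-entropy method, arXiv:0801.1988.

\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{WEM} A. S. Wein, A. El Alaoui and C. Moore, The Kikuchi hierarchy and tensor PCA, arXiv:1904.03858.

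\bibitem{WML} Z. Wu, R. M\"ohring and J. Lai, Stochastic runtime analysis of a cross entropy algorithm for traveling salesman problems, arXiv:1612.06962.

\end{thebibliography}

\end{document}
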